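\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{A Short Proof of Strategyproof and Proportional Chore Division\\ for Piecewise Uniform Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In chore division, a divisible burden is shared out among players who disagree about which parts of it are costly. Francis showed that when valuations are piecewise uniform, the deterministic split rulership algorithm is strategyproof, proportional and Pareto efficient, for any number of players and any positive workloads. I give a short, self-contained proof of this theorem. The original proof of strategyproofness follows a lie through every level of the recursion. I show that the next level sees the whole effect of the lie as another false report, so an induction on the number of players needs to examine only the first cut.
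\end{abstract}

\section{Introduction}

Cake cutting asks how to share a divisible good among $n$ players who value its parts differently. Its oldest standard of fairness is proportionality, which promises everyone at least $\frac1n$ of the cake by their own measure \citep{steinhaus}. Chore division asks the same question about a burden. Fair shares become upper limits, and nothing may be left unassigned.

An algorithm learns the players' preferences only from their reports. It is strategyproof if an honest report is always a best report, whatever the others say. This is a severe demand. No deterministic cake cutting algorithm is both strategyproof and proportional for piecewise constant valuations, even with two players \citep{bst}. Much of the positive work therefore concerns piecewise uniform valuations, whose densities take only the values $0$ and $1$.

For these valuations, \citet{clpp} gave a strategyproof, proportional and envy-free cake cutting algorithm, which is allowed to discard cake. \citet{bhs} did without discarding for two players and obtained a two-player chore division algorithm as a consequence. They also handled any number of players whose valuations are supported on intervals of the form $[0,x_i]$. \citet{francis} achieved strategyproof and proportional chore division for any number of players with arbitrary piecewise uniform valuations. Francis's split rulership algorithm is recursive, and for two players with equal workloads it is the algorithm of Bei et al.

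The difficult part of Francis's theorem is that the two players who determine the first cut cannot profit from a lie. The only earlier proof I know \citep[Lemmas 3--9]{francis} unrolls the recursion into two sequences of $n-1$ cuts, one honest and one dishonest. It locates the last round in which the dishonest cut lies to the left of the honest one, and compares two auxiliary sets assembled from all the later rounds.

\subsection{My Results}

I reprove Francis's theorem in full, for the same algorithm.

\begin{quote}
\emph{For any number of players with piecewise uniform valuations, and any positive workloads summing to $1$, the split rulership algorithm partitions all of the chores and is proportional, strategyproof and Pareto efficient.}
\end{quote}

A direct induction seems to fail because a lie changes the set of chores passed to the recursive call, whereas strategyproofness compares reports on a fixed set of chores. The new step, Lemma~\ref{lem:pad}, removes this obstacle. The honest and dishonest calls can be padded to the same set of chores, after which they differ only in the liar's report. What remains is a weighted form of the two-player estimate of Bei et al.\ (Lemma~\ref{lem:price}). The sequences of cuts, the crossing round and the auxiliary sets are no longer needed, and the proof works however ties are broken.

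The arguments for proportionality, for efficiency, and for the players who do not influence the first cut are Francis's. I include them in condensed form, so the proof relies on no cited result.

\section{Preliminaries}

I follow the model and most of the notation of \citet{francis}. A \emph{segment} is a finite union of bounded real intervals, and $|X|$ is the length of the segment $X$. Single points have no cost, so when comparing segments I ignore differences of finitely many points. The interval $[a,b)$ is empty if $b\le a$.

An \emph{input} consists of a segment of chores $C$ and an ordered list of players $P_1,\dots,P_n$, where $n\ge1$. Player $P_i$ has a \emph{valuation set} $V_i\subseteq C$, the segment of chores that $P_i$ \emph{marks} as costly, and a \emph{workload} $w_i>0$. The workloads sum to $1$. To \emph{restrict} an input to a segment $X\subseteq C$ is to replace $C$ by $X$ and every $V_i$ by $V_i\cap X$.

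An algorithm maps each input to a partition $(D_1,\dots,D_n)$ of $C$ into segments, and $P_i$ bears the cost $|V_i\cap D_i|$. The algorithm is \emph{proportional} if $|V_i\cap D_i|\le w_i|V_i|$ always holds. It is \emph{strategyproof} if $|V_i\cap D_i|\le|V_i\cap D_i^*|$ whenever $D^*$ is the partition obtained by replacing $V_i$ with a segment $V_i^*\subseteq C$ and keeping the rest of the input.

\section{The Split Rulership Algorithm}

A single player receives all of $C$. For $n\ge2$, the algorithm takes three steps.

\begin{enumerate}
\item Choose a real number $k$, the \emph{cut}, which is \emph{balanced} in the sense that
\begin{equation}\label{eq:balance}
w_1|C_L|=w_2|C_R|,\qquad\text{where}\quad C_L=V_1\cap(-\infty,k),\quad C_R=V_2\cap[k,\infty).
\end{equation}
\item Give $(C\setminus V_1)\cap(-\infty,k)$ to $P_1$, and give $(C\setminus V_2)\cap[k,\infty)$ to $P_2$.
\item Divide $C_L$ recursively among $(P_3,P_2,P_4,\dots,P_n)$, raising the workload of $P_2$ to $w_1+w_2$. Divide $C_R$ recursively among $(P_1,P_3,P_4,\dots,P_n)$, raising the workload of $P_1$ to $w_1+w_2$. In each call, the other workloads stay the same and the valuation sets are intersected with the segment being divided. For $n=2$ the two lists are $(P_2)$ and $(P_1)$.
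\end{enumerate}

The four segments in steps 2 and 3 partition $C$, so every chore is assigned exactly once. Write $D_i^L$ and $D_i^R$ for the shares of $P_i$ in the two recursive calls.

A balanced cut exists, because $w_1|C_L|-w_2|C_R|$ is continuous in $k$, nonpositive to the left of $C$ and nonnegative to the right of $C$. Moreover, \emph{all balanced cuts give the same $C_L$ and $C_R$}. Indeed, increasing $k$ can only enlarge $C_L$ and shrink $C_R$, and a change of positive length in either would destroy \eqref{eq:balance}.

Francis selects the lowest balanced cut. (There is a lowest one unless $|V_2|=0$, in which case one can cut to the left of $C$.) The selection will not matter. Call a partition an \emph{outcome} of an input if some choice of balanced cuts produces it. I prove each property for all outcomes.

Reflecting the line and exchanging the first two players takes outcomes to outcomes. This follows by induction on $n$: the operation preserves steps 1 and 2, interchanges the two calls of step 3, and performs the same operation on each call. Any statement about all outcomes that is proved for $P_1$ therefore holds for $P_2$ as well.

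\subsection{Proportionality}

\begin{thm}
Every outcome $D$ of an input satisfies $|V_i\cap D_i|\le w_i|V_i|$ for all $i$. Hence the split rulership algorithm is proportional for piecewise uniform valuations.
\end{thm}

\begin{proof}
Use induction on $n$, the case $n=1$ being trivial. A player $P_i$ with $i\ge3$ has workload $w_i$ in both calls, and so bears at most $w_i|V_i\cap C_L|+w_i|V_i\cap C_R|\le w_i|V_i|$. Player $P_1$ bears a cost only in $C_R$. By induction and \eqref{eq:balance},
\[
|V_1\cap D_1|\le(w_1+w_2)|V_1\cap C_R|\le w_1|V_1\cap C_R|+w_2|C_R|=w_1\bigl(|V_1\cap C_R|+|C_L|\bigr).
\]
This is at most $w_1|V_1|$, as $V_1\cap C_R$ and $C_L$ are disjoint parts of $V_1$. Symmetry covers $P_2$.
\end{proof}

\subsection{Strategyproofness}

The first lemma says that if chores not marked by $P_1$ are added at the far left, they can go to $P_1$ without disturbing anything else. It does not matter which other players mark them.

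\begin{lem}[Padding]\label{lem:pad}
Suppose an input has $V_1\subseteq[a,\infty)$, and let $(D_1,\dots,D_n)$ be an outcome of its restriction to $C\cap[a,\infty)$. Then adding $C\cap(-\infty,a)$ to $D_1$ gives an outcome of the full input.
\end{lem}

\begin{proof}
This is clear for $n=1$. Otherwise, let $k$ be the first cut used on the restricted input. That input has no chores to the left of $a$, so a cut below $a$ can be moved to $a$ with no effect, and we may assume $k\ge a$. Now $V_1\cap(-\infty,k)$ and $V_2\cap[k,\infty)$ both lie in $[a,\infty)$, so cutting the full input at $k$ gives the same $C_L$ and $C_R$ as before. Thus $k$ is still balanced, and step 3 can be repeated unchanged. The added chores lie to the left of $k$ and outside $V_1$, so step 2 gives them to $P_1$.
\end{proof}

The second lemma says that to push the cut to the right, $P_1$ must accept in step 2 at least as much cost as the cut passes over.

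\begin{lem}\label{lem:price}
Let $n\ge2$. If $k$ is balanced for an input, and $k^*$ is balanced once $V_1$ is replaced by $V_1^*$, then
\[
|V_1\cap[k,k^*)|\le|(V_1\setminus V_1^*)\cap(-\infty,k^*)|.
\]
\end{lem}

\begin{proof}
Assume $k^*>k$, since otherwise the left side is zero. Put $C_L^*=V_1^*\cap(-\infty,k^*)$ and $C_R^*=V_2\cap[k^*,\infty)$. Then $C_R^*\subseteq C_R$, so \eqref{eq:balance} gives $|C_L^*|\le|C_L|$. Therefore
\[
|V_1\cap[k,k^*)|=|V_1\cap(-\infty,k^*)|-|C_L|\le|V_1\cap(-\infty,k^*)|-|C_L^*|\le|(V_1\setminus V_1^*)\cap(-\infty,k^*)|.\qedhere
\]
\end{proof}

\begin{thm}
Let $D$ be any outcome of an input, and let $D^*$ be any outcome once $V_i$ is replaced by a segment $V_i^*\subseteq C$. Then $|V_i\cap D_i|\le|V_i\cap D_i^*|$. Hence the split rulership algorithm is strategyproof for piecewise uniform valuations.
\end{thm}

\begin{proof}
Use induction on $n$, the case $n=1$ being trivial. Stars denote objects in the run that produces $D^*$.

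A player $P_i$ with $i\ge3$ has no influence on $C_L$ or $C_R$. Apply the induction hypothesis to each of the two calls and add the inequalities.

By symmetry, only $i=1$ remains. Put $A=V_1\cap C_R$ and $A^*=V_1^*\cap C_R^*$. Consider two inputs in which the players $(P_1,P_3,\dots,P_n)$, with workloads $(w_1+w_2,w_3,\dots,w_n)$, divide \emph{the whole of $V_2$}. Their valuation sets are, respectively,
\[
(A,\;V_3\cap V_2,\dots,V_n\cap V_2)\qquad\text{and}\qquad(A^*,\;V_3\cap V_2,\dots,V_n\cap V_2).
\]
The honest call on $C_R$ is the restriction of the first input to $V_2\cap[k,\infty)$, and $A\subseteq[k,\infty)$. The dishonest call on $C_R^*$ is the restriction of the second to $V_2\cap[k^*,\infty)$, and $A^*\subseteq[k^*,\infty)$. By Lemma~\ref{lem:pad}, the two inputs have outcomes in which $P_1$ receives
\[
D_1^R\cup\bigl(V_2\cap(-\infty,k)\bigr)\qquad\text{and}\qquad D_1^{R*}\cup\bigl(V_2\cap(-\infty,k^*)\bigr).
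\]
These inputs have $n-1$ players and differ only in the report of $P_1$, so the induction hypothesis applies to them, with $A$ as the true valuation set. Hence
\begin{align*}
|V_1\cap D_1|=|A\cap D_1^R|
&\le|A\cap D_1^{R*}|+|A\cap(-\infty,k^*)| &&\text{by induction}\\
&\le|V_1\cap D_1^{R*}|+|V_1\cap[k,k^*)| &&\text{as } A\subseteq V_1\cap[k,\infty)\\
&\le|V_1\cap D_1^{R*}|+|(V_1\setminus V_1^*)\cap(-\infty,k^*)| &&\text{by Lemma~\ref{lem:price}}\\
&=|V_1\cap D_1^*| &&\text{by steps 2 and 3.}\qedhere
\end{align*}
\end{proof}

\section{Discussion}

A partition is \emph{Pareto efficient} if no other partition lowers one player's cost without raising another's. Every outcome has this property. Let $K=V_1\cap\dots\cap V_n$. I claim that $V_i\cap D_i\subseteq K$ for all $i$, which is trivial for $n=1$. For $n\ge2$, step 2 gives nobody a chore they marked. If a chore of $C_L$ goes to a player who marked it, then $P_2,\dots,P_n$ all marked it by induction, and so did $P_1$ because $C_L\subseteq V_1$. The same reasoning applies to $C_R$, which proves the claim. The costs in an outcome thus sum to $|K|$. In any partition they sum to at least $|K|$, so no Pareto improvement exists. This completes the proof of the theorem stated in the introduction.

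As Francis notes, the algorithm is not \emph{envy-free}: even with equal workloads, one player may prefer another's share. For an example, take three players with $C=V_1=V_2=[0,6)$ and $V_3=[0,3)$. The outcome is $D_1=\emptyset$, $D_2=[0,2)$, $D_3=[2,6)$, and $P_2$ envies $P_1$. Francis suspects that envy-freeness and strategyproofness are incompatible in general. They are compatible for two players with piecewise uniform valuations \citep{bhs}, and the proof given here does not decide the question for three or more.

\begin{thebibliography}{9}

\bibitem[Bei et al.(2018)]{bhs}
Xiaohui Bei, Guangda Huzhang, and Warut Suksompong.
Truthful fair division without free disposal.
In \emph{Proceedings of the 27th International Joint Conference on Artificial Intelligence}, pages 63--69, 2018. arXiv:1804.06923.

\bibitem[Bu et al.(2023)]{bst}
Xiaolin Bu, Jiaxin Song, and Biaoshuai Tao.
On existence of truthful fair cake cutting mechanisms.
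\emph{Artificial Intelligence}, 319, 2023. arXiv:2104.07387.

\bibitem[Chen et al.(2013)]{clpp}
Yiling Chen, John K. Lai, David C. Parkes, and Ariel D. Procaccia.
Truth, justice, and cake cutting.
\emph{Games and Economic Behavior}, 77(1):284--297, 2013.

\bibitem[Francis(2022)]{francis}
David Francis.
Strategyproof and proportional chore division for piecewise uniform preferences.
arXiv:2204.00456, 2022.

\bibitem[Steinhaus(1948)]{steinhaus}
Hugo Steinhaus.
The problem of fair division.
\emph{Econometrica}, 16(1):101--104, 1948.

\end{thebibliography}

\end{document}
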